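# A Short Proof of Todd's Lower Bound on the Number of Iterations of the Primal-Dual Affine-Scaling Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd proved that the primal-dual affine-scaling method can need $\min\{n/50,\ .54n^{1/3}t^{2/3}-1\}$ iterations to divide the duality gap by $\exp(t)$, on a linear program with $n$ variables and $m$ equations, $n/50\le m\le 49n/50$. The method starts on the central path. Its step size rule sees only the iteration number, the iterate and the direction, and treats the primal and the dual, and all components, alike. The bad instance depends on the rule.

We give a short, self-contained proof of this theorem. We keep Todd's adversary, but replace his estimates of the individual step sizes by one observation: the components that the adversary has not yet disturbed cannot contribute more than the whole duality gap. Under the same assumptions on the method, and for all $1\le m<n$, this gives the stronger bound $\min\{m,\ n-m,\ n/4,\ \sqrt n\,t/4\}$.

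**Key words:** Linear Programming, Affine Scaling, Iteration Complexity, Lower Bounds.

## 1 Introduction

Interior-point methods have been central to linear programming since the work of Karmarkar [3]. From a well-centered start, the primal-dual path-following methods of Kojima, Mizuno and Yoshise [4] and Monteiro and Adler [6] divide the duality gap by $\exp(t)$ in $O(\sqrt n\,t)$ iterations, where $n$ is the number of nonnegative variables. Practical codes take far longer steps, often going almost to the boundary, and finish far sooner [5]. It is natural to ask whether long steps also help in the worst case.

Most lower bounds concern methods that stay in a neighbourhood of the central path. Sonnevend, Stoer and Zhao [10] obtained a bound of order $n^{1/3}$ from a curvature integral. Deza, Nematollahi and Terlaky [2] bent the path by adding redundant constraints to the Klee–Minty cube, and Mut and Terlaky [8] used such cubes to show that the classical upper bound for a predictor-corrector method is essentially tight. Allamigeon, Benchimol, Gaubert and Joswig [1] proved a bound exponential in the dimension, for a very large reduction of the gap.

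Todd [11] needed no neighbourhood. He studied the primal-dual affine-scaling method [7] with any step size rule that is symmetric in the sense of Section 2; moving a fixed fraction of the way to the boundary is one example. For $n/50\le m\le 49n/50$ he produced an instance with $m$ equations on which the method, started on the central path, needs at least
$$\min\{n/50,\ .54n^{1/3}t^{2/3}-1\}$$
iterations. Todd and Ye [12] extended the $n^{1/3}$ bound to long-step methods confined to a wide neighbourhood. These two papers are the closest to ours, and we know of no later simplification.

Todd's proof has two parts. First an adversary, in the spirit of Nemirovsky and Yudin [9], invents search directions and only afterwards supplies a matrix that explains them. It keeps the dual iterate a permutation of the primal one and disturbs one new pair of components per iteration. Second, each step is shown to be short. This takes an ordering of the products $x_js_j$ maintained by induction, a pigeonhole argument to locate a large component of the direction, and a ratio test on that component. The resulting bounds are then summed.

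Our main point is that none of this second part is needed. A step of size $\rho$ multiplies the gap by $1-\rho$. It multiplies each undisturbed product $x_js_j$ by the larger number $(1-\rho/2)^2$. After $K$ steps, $n-2K$ components are still undisturbed, so
$$(n-2K)\prod_{k<K}(1-\rho_k/2)^2\ \le\ n\prod_{k<K}(1-\rho_k).$$
A few lines lead from here to the bound $\min\{m,\ n-m,\ n/4,\ \sqrt n\,t/4\}$ for the same class of step size rules. This implies Todd's theorem, constants included. We have not seen the improvement from $n^{1/3}$ to $\sqrt n$ stated before for this class.

The adversary remains Todd's: up to the numbering of the components, our directions are his. We derive them from one orthogonal projection in place of four, and without assuming that $n$ is even. No result of [11] or any other paper is used in the proofs.

Section 2 describes the algorithms, Section 3 constructs the directions, and Section 4 counts the iterations. Section 5, which is not needed for the main result, treats directions with a centering component when the step sizes are at most one.

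## 2 Primal-Dual Interior-Point Algorithms

Let $A\in\mathbb R^{m\times n}$, with $1\le m<n$, and consider the dual pair
$$(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\quad (D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$
For feasible solutions the duality gap is $c^Tx-b^Ty=x^Ts$. We write $L$ for the null space of $A$, $e$ for the vector of ones, and $X,S$ for the diagonal matrices with diagonals $x,s$. Iteration numbers appear as superscripts on vectors and matrices and as subscripts on scalars.

All our instances and starting points have the form
$$b=Ae,\qquad c=A^Ty+e,\qquad x^0=s^0=e, \tag{2.1}$$
with $y\in\mathbb R^m$ arbitrary. Thus the start lies on the central path and its gap is $n$.

At a feasible pair $x,s>0$, the search directions $\xi\in L$ and $\sigma\in L^\perp$ are defined by
$$S\xi+X\sigma=h. \tag{2.2}$$
The *affine-scaling* method takes $h=-XSe$. For every $h$ the directions exist and are unique. Indeed, $L\times L^\perp$ has dimension $n$, and $S\xi+X\sigma=0$ gives $0=\xi^T\sigma=-\xi^TX^{-1}S\xi$, so that $\xi=\sigma=0$.

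The next iterates are
$$x^{k+1}=x^k+R_k(x^k,\xi^k)\,\xi^k,\qquad s^{k+1}=s^k+R_k(s^k,\sigma^k)\,\sigma^k,$$
where the rule $R_k$ returns positive step sizes that keep the iterates positive. We call a rule of this form *symmetric* if
$$R_k(\Pi x,\Pi\xi)=R_k(x,\xi)\quad\text{for every permutation matrix }\Pi. \tag{2.3}$$
These are exactly conditions (2.33) and (2.34) of [11]. When both step sizes equal $\rho$, equation (2.2) and $\xi^T\sigma=0$ give
$$(x+\rho\xi)^T(s+\rho\sigma)=x^Ts+\rho\,e^Th, \tag{2.4}$$
which is $(1-\rho)x^Ts$ for the affine-scaling method.

Let $J$ be the permutation matrix that reverses the order of the components, so that $(Jx)_j=x_{n+1-j}$ and $J=J^T=J^{-1}$. Call a subspace $W$ *isotropic* if $W\perp JW$. The following form of [11, Theorem 2.1] lets us choose the directions first and the matrix afterwards.

**Proposition 2.1** *If $W\subseteq\mathbb R^n$ is isotropic and $\dim W\le\min\{m,n-m\}$, there is an $A\in\mathbb R^{m\times n}$ of rank $m$ with $W\subseteq L$ and $JW\subseteq L^\perp$.*

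*Proof.* We have $W\subseteq(JW)^\perp$ and $\dim W\le n-m\le\dim(JW)^\perp$. Choose $L$ of dimension $n-m$ between these two subspaces, and take a basis of $L^\perp$ as the rows of $A$. □

## 3 The Inductive Step

The adversary will keep $s^k=Jx^k$ and work inwards from the two ends of these vectors. The components still undisturbed after $k$ iterations form the middle block
$$M_k:=\{k+1,\dots,n-k\},$$
which has $n-2k$ elements and is preserved by reversal.

**Lemma 3.1** *Suppose $2k+2\le n$. Let $x>0$ be constant on $M_k$, let $s=Jx$, and let $h=Jh$. Let $W$ be an isotropic subspace whose vectors are constant on $M_k$. Then there is a vector $\xi$ such that, with $\sigma:=J\xi$,*

(i) *$S\xi+X\sigma=h$;*

(ii) *$W+\mathbb R\xi$ is isotropic; and*

(iii) *$\xi_j=\sigma_j$ for $j\in M_{k+1}$.*

*Proof.* We use the standard scaling $D:=X^{1/2}S^{-1/2}$, $V:=X^{1/2}S^{1/2}$. Since $s=Jx$, we have $JV=VJ$ and $DJD=J$. The second identity shows that $D$ and $D^{-1}$ map isotropic subspaces to isotropic subspaces. Also $D_{jj}=1$ for $j\in M_k$. Hence $U:=D^{-1}W$ is isotropic, its vectors are constant on $M_k$, and $w:=V^{-1}h$ satisfies $Jw=w$.

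Let $p$ be the orthogonal projection of $w$ onto $U$. Then $Jp$ is the projection of $w$ onto $JU$. As $U\perp JU$, the remainder
$$r:=w-p-Jp$$
is orthogonal to $U+JU$, and clearly $Jr=r$.

Let $f$ have the entry $\|r\|/\sqrt2$ in position $k+1$, its negative in position $n-k$, and zeros elsewhere. Then $Jf=-f$ and $\|f\|=\|r\|$. Moreover $f$ is orthogonal to every vector that is constant on $M_k$, and so to $U+JU$. Put
$$z:=p+\tfrac12(r+f),\qquad\text{so that}\qquad Jz=Jp+\tfrac12(r-f),$$
and let $\xi:=Dz$. Then $\sigma=D^{-1}Jz$.

For (i), we have $S\xi+X\sigma=V(z+Jz)=Vw=h$.

For (ii), the vectors $r+f$ and $J(r+f)=r-f$ are orthogonal to $U+JU$. They are orthogonal to each other because $\|f\|=\|r\|$. So $U+\mathbb Rz=U+\mathbb R(r+f)$ is isotropic, and so is its image $W+\mathbb R\xi$ under $D$.

For (iii), every $j\in M_{k+1}$ has $D_{jj}=1$, $f_j=0$ and $p_j=(Jp)_j$. □

Applying the lemma repeatedly produces the instance.

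**Theorem 3.1** *Fix a symmetric step size rule and let $\ell:=\min\{m,n-m\}$. There is an $A\in\mathbb R^{m\times n}$ of rank $m$ for which the affine-scaling method, applied to (2.1), takes equal primal and dual step sizes $\rho_k$ for $0\le k<\ell$, and*
$$x_j^k=s_j^k=\beta_k:=\prod_{i<k}(1-\rho_i/2)\qquad\text{for }j\in M_k,\ 0\le k\le\ell. \tag{3.1}$$

*Proof.* We choose directions $\xi^k$ and $\sigma^k=J\xi^k$ satisfying (2.2) one iteration at a time, and let the rule determine the iterates. The inductive hypothesis is:

> $s^k=Jx^k>0$, (3.1) holds for $k$, and $W_k:=\operatorname{span}\{\xi^i:i<k\}$ is isotropic and consists of vectors constant on $M_k$.

This is true for $k=0$. Suppose it holds for some $k<\ell$. Then $2k+2\le n$, and $h=-X^kS^ke$ satisfies $Jh=h$. Lemma 3.1 gives $\xi^k$ and $\sigma^k$, with $W_{k+1}$ isotropic.

Since $\dim W_{k+1}\le\ell$, Proposition 2.1 supplies a matrix with $\xi^i\in L$ and $\sigma^i\in L^\perp$ for all $i\le k$. Directions are unique, and the rule sees only iterates and directions. Therefore the method, run with this matrix, reproduces our iterates and directions up to index $k$. In particular, the rule returns positive step sizes that keep $x^{k+1}$ and $s^{k+1}$ positive. By (2.3) with $\Pi=J$, the two step sizes have a common value $\rho_k$, so $s^{k+1}=Jx^{k+1}$.

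For $j\in M_{k+1}$, parts (i) and (iii) of the lemma give $2\beta_k\xi_j^k=-\beta_k^2$, whence $\xi^k_j=\sigma^k_j=-\beta_k/2$. Thus $\xi^k$ is constant on $M_{k+1}$ and (3.1) holds for $k+1$. This completes the induction, and the matrix obtained for $k=\ell-1$ is the required $A$. □

## 4 The Main Result

Take the instance of Theorem 3.1. Let $t>0$, and suppose that the gap after $K$ iterations is at most $n\exp(-t)$, so that $K\ge1$. We show that if $K\le\min\{m,n-m,n/4\}$, then $K\ge\sqrt n\,t/4$.

The gap is a sum of positive terms $x^K_js^K_j$, of which $n-2K$ are given by (3.1). So, by (2.4),
$$(n-2K)\prod_{k<K}(1-\rho_k/2)^2\ \le\ (x^K)^Ts^K\ =\ n\prod_{k<K}(1-\rho_k). \tag{4.1}$$
The gap is positive at every iteration, so we may write $1-\rho_k=\exp(-t_k)$, and then $\sum_{k<K}t_k\ge t$. Since $1-\rho_k/2=(1+\exp(-t_k))/2$, we have
$$\frac{(1-\rho_k/2)^2}{1-\rho_k}=\cosh^2(t_k/2)=1+\sinh^2(t_k/2)\ \ge\ 1+\frac{t_k^2}{4}.$$
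Now $K\le n/4$, (4.1) and the Cauchy–Schwarz inequality give
$$1+\frac{4K}{n}\ \ge\ \frac{n}{n-2K}\ \ge\ \prod_{k<K}\Big(1+\frac{t_k^2}{4}\Big)\ \ge\ 1+\frac14\sum_{k<K}t_k^2\ \ge\ 1+\frac{t^2}{4K}.$$
Hence $16K^2\ge nt^2$. We have proved

**Theorem 4.1** *Let $1\le m<n$, and consider the primal-dual affine-scaling method with a symmetric step size rule. There is an $A\in\mathbb R^{m\times n}$ of rank $m$ with the following property. For $b=Ae$, for $c=A^Ty+e$ with any $y\in\mathbb R^m$, and for every $t>0$, the method started at $x^0=s^0=e$ needs at least*
$$\min\{m,\ n-m,\ n/4,\ \sqrt n\,t/4\}$$
*iterations to divide the duality gap by $\exp(t)$.* □

**Corollary 4.1 (Todd [11, Theorem 4.1])** *If in addition $n/50\le m\le49n/50$, the number of iterations needed is at least*
$$\min\{n/50,\ .54n^{1/3}t^{2/3}-1\}.$$

*Proof.* Each of $m$, $n-m$ and $n/4$ is at least $n/50$. By the arithmetic-geometric mean inequality,
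$$\frac{\sqrt n\,t}{4}+1=\frac{\sqrt n\,t}{8}+\frac{\sqrt n\,t}{8}+1\ \ge\ 3\Big(\frac{nt^2}{64}\Big)^{1/3}=.75\,n^{1/3}t^{2/3}.\qquad\square$$

## 5 Extensions and Discussion

Many methods add a centering component to the direction, taking
$$h=\gamma_k\mu_ke-X^kS^ke,\qquad \mu_k:=(x^k)^Ts^k/n, \tag{5.1}$$
where $\gamma_k\in[0,1]$ depends only on $k$, $x^k$ and $s^k$. Todd [11, Theorem 5.1] obtained a bound of order $n^{1/3}$ for such methods, restricting $\gamma_k$ and assuming a condition on the products $x^k_js^k_j$ along the run. Comparing the middle block with the whole gap removes both requirements, provided that no step size exceeds one. Todd's theorem has no such proviso, so the result below does not contain it.

If $s^k=Jx^k$ and $x^k$ is constant on $M_k$, then the vector (5.1) is fixed by $J$ and constant on $M_k$. So the proof of Theorem 3.1 applies with one change: on $M_{k+1}$, Lemma 3.1 now gives $2\beta_k\xi^k_j=\gamma_k\mu_k-\beta_k^2$. Here $\beta_k$ still denotes the common value of $x^k_j$ and $s^k_j$ on $M_k$.

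Suppose that $\mu_K\le\exp(-t)$, where $1\le K\le\min\{m,n-m,n/4\}$. For $k<K$, the equation just obtained and (2.4) give
$$2\beta_k(\beta_{k+1}-\beta_k)=\rho_k(\gamma_k\mu_k-\beta_k^2),\qquad \mu_{k+1}-\mu_k=\rho_k(\gamma_k\mu_k-\mu_k).$$
Subtraction eliminates $\gamma_k$:
$$\beta_{k+1}^2-\mu_{k+1}=(1-\rho_k)(\beta_k^2-\mu_k)+(\beta_{k+1}-\beta_k)^2. \tag{5.2}$$
Since $\beta_0^2=\mu_0=1$ and $\rho_k\le1$, induction gives $\beta_k^2\ge\mu_k$ for $k\le K$.

Put $\eta:=\sqrt{2K/n}\le1/\sqrt2$. The middle block contributes no more than the whole gap, so $\mu_k\ge(1-\eta^2)\beta_k^2$ for $k\le K$. Then (5.2) yields
$$(\beta_{k+1}-\beta_k)^2\le\beta_{k+1}^2-\mu_{k+1}\le\eta^2\beta_{k+1}^2.$$
Thus $\beta_k\le(1+\eta)\beta_{k+1}$, and so $\mu_K\ge(1-\eta^2)(1+\eta)^{-2K}$. Taking logarithms and using $-\ln(1-\eta^2)\le2\eta^2\le\sqrt2K\eta$, we find
$$t\le(2+\sqrt2)K\eta\le5K^{3/2}/\sqrt n.$$
Hence $K^3\ge nt^2/25$, which proves

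**Theorem 5.1** *Let $1\le m<n$. Consider a method with directions given by (2.2) and (5.1), and with a symmetric step size rule whose values are at most one. There is an instance of the form (2.1) on which, for every $t>0$, it needs at least*
$$\min\{m,\ n-m,\ n/4,\ n^{1/3}t^{2/3}/3\}$$
*iterations to divide the duality gap by $\exp(t)$.* □

When $m$ and $n-m$ are proportional to $n$ and $t=O(\sqrt n)$, the bound of Theorem 4.1 has the same order as the upper bound for path-following methods. In that range, no symmetric step size rule gives the affine-scaling method a better worst-case order than short-step path following. We do not claim a matching upper bound for the affine-scaling method itself. As in [11], the instance is built after the rule is fixed, and rules that inspect $A$ are not covered.
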